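# The Information Complexity of Stochastic Convex Optimization in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learner in stochastic convex optimization must reveal about its sample, for every norm, convex domain and accuracy. Information is measured by the advantage of the best membership test. This is the smallest generalization bound valid for all bounded losses, so it lies below the mutual information bound, the conditional mutual information bound and their individual-sample variants. Up to logarithmic factors and constant factors in $\varepsilon$, the number of examples that an $\varepsilon$-accurate learner must expose is
$$N(\varepsilon)=\frac1\varepsilon\max_{\gamma\ge\varepsilon}\gamma\cdot\mathrm{fat}(\gamma),$$
where $\mathrm{fat}$ is the fat-shattering dimension of the linear functions on the domain. Hence information-theoretic bounds can certify accuracy $\varepsilon$ from about $N(\varepsilon)/\varepsilon$ examples, and from no fewer. On the unit ball of any high-dimensional norm they cannot certify a rate better than $m^{-1/3}$. On other domains they attain the optimal dimension-independent rate, even though uniform convergence fails. The upper bound comes from a reduction that applies to every bounded learning problem.

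## 1 Introduction

Large models often generalize from samples that are too small for uniform convergence. One proposed explanation is that a good algorithm retains little information about its data. For losses in $[0,1]$, Xu and Raginsky [1], following Russo and Zou [2], proved that the output $w_S$ of an algorithm run on a sample $S$ of size $m$ satisfies
$$\text{expected generalization gap}\le\sqrt{I(w_S;S)/(2m)}.\tag{1}$$
Many refinements followed, including individual-sample bounds [3] and conditional mutual information (CMI) [4]. Their appeal is that they depend only on the channel from sample to model, and not on the loss or the number of parameters.

**SCO as a test of information-theoretic bounds.** In stochastic convex optimization (SCO) over the Euclidean ball, $O(1/\varepsilon^2)$ examples suffice for learning in any dimension, although empirical risk minimizers can overfit [5]. Livni [6] showed that (1) cannot explain this, because the mutual information of an accurate learner must grow with the dimension. Attias et al. [7] then showed that CMI cannot explain it either.

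These results concern particular geometries, and they leave the general question open:

> *For a given convex domain and norm, how much must an accurate learner reveal, and what is the best guarantee that any information-theoretic bound can give?*

We answer it with a single geometric quantity, $N(\varepsilon)$. The same quantity is the sample complexity of *realizable* problems over the domain. Thus noise may force a learner to read many more examples than it would in the noiseless case, but it does not force the learner to expose more of them.

### 1.1 Related Work

The closest results are lower bounds. For Euclidean SCO in dimension $d\gtrsim m^2\log m$, Attias et al. [7] prove that CMI is $\Omega(1/\varepsilon^2)$ and that $\Omega(1/\varepsilon^2)$ examples can be traced. Voitovych et al. [8] extend tracing to $\ell_p$ geometries, in the regime where private learning is impossible. Levi and Dagan [9] pass from tracing to reconstruction, and Yueksel [10] treats loss-difference CMI. The attacks in [7–9] achieve more than an average advantage, on specific geometries. Our lower bound concerns average advantage, holds for every geometry and sample size, and is matched by an algorithm.

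The identification of total variation with generalization for all bounded losses is due to Alabdulmohsin [11]. It is also the membership advantage of Yeom et al. [12]. Our lower bound is a Dirichlet version of fingerprinting with Beta priors [13].

Our algorithm follows a plan from semi-private learning: give away a few examples to build a list of candidates, and select from the list with the exponential mechanism [14–17]. Building the list from all labelings of those examples is the reduction of Hopkins et al. [17]. Used directly, this plan loses a factor of $1/\varepsilon$. We remove that factor by sampling from a tree with a different temperature at each level, a device related to multilevel entropic regularization [18], and by adding a penalty that makes the sampler control its own sensitivity.

The candidates are obtained by bagging [19]; see [20, 21] for stability and leave-one-out analyses of bagging. Connections between discrepancy and privacy for linear queries go back to [22].

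## 2 Setup and Main Results

Fix any norm on $\mathbb R^d$ and a compact convex set $\mathcal W$ of diameter $1$. A *loss* is a function $f:\mathcal W\times\mathcal Z\to[0,1]$ that is convex and $1$-Lipschitz in $w$. The range is no restriction, since we can subtract $\min_w f(w,z)$. To avoid measurability questions, $\mathcal Z$ is countable. For a distribution $D$ and a sample $S=(z_1,\dots,z_m)\sim D^m$, write
$$L_D(w)=\mathbb E_{z\sim D}f(w,z),\qquad L_D^\star=\inf_wL_D(w),\qquad L_S(w)=\frac1m\sum_{i}f(w,z_i).$$

**Learnability.** A randomized algorithm $A$ with sample size $m$ and output $w_S$ is an *$\varepsilon$-learner* if $\mathbb E L_D(w_S)\le L_D^\star+\varepsilon$ for every $D$.

**Information-theoretic bounds.** With $z\sim D$ independent of $S$, define
$$\mathrm{adv}_D(A)=\sup_{\phi:\mathcal W\times\mathcal Z\to[0,1]}\mathbb E\Big[\phi(w_S,z)-\frac1m\sum_{i=1}^m\phi(w_S,z_i)\Big].$$
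This is the total variation distance between $(w_S,z)$ and $(w_S,z_i)$ for a uniformly random index $i$.

Call $B(A,D)$ an *information-theoretic bound* if it bounds the expected generalization gap of $w_S$ for every $[0,1]$-valued loss. By definition, $\mathrm{adv}_D(A)$ is such a bound, and it is the smallest one. In particular it is at most the right side of (1), at most the individual-sample bound of [3], and at most $\sqrt{2\,\mathrm{CMI}/m}$ [4].

The *exposure* of $A$ is
$$\mathcal E(A)=\sup_D\ m\cdot\mathrm{adv}_D(A).$$
It is the largest expected number of training examples that a test can flag, beyond the number it flags among $m$ fresh examples.

**Shattering.** Linear functionals $g_1,\dots,g_k$ of dual norm at most $1$ are *$\gamma$-shattered* if there are reals $s_1,\dots,s_k$ such that for every $b\in\{\pm1\}^k$, some $w_b\in\mathcal W$ has $b_i(g_i(w_b)-s_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}(\gamma)\le d$ be the largest such $k$, and set
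$$N(\varepsilon)=\frac1\varepsilon\max_{\gamma\ge\varepsilon}\gamma\cdot\mathrm{fat}(\gamma).$$
The maximum exists by compactness. Two points at distance $1$ show that $\mathrm{fat}(1/2)\ge1$, so $N(\varepsilon)\ge1/(2\varepsilon)$ for $\varepsilon\le1/2$.

### 2.1 Main Result

**Theorem 1.** *For every norm, every $\mathcal W$ as above and every $0<\varepsilon<1/12$:*

1. *There is a loss for which every $\varepsilon$-learner, with any sample size, has $\mathcal E(A)\ge N(6\varepsilon)/6$.*
2. *Let $N=N(\varepsilon/70)$. There is $X=O(N\log^7N)$ such that, for every loss and every $m\ge X/\varepsilon$, some $\varepsilon$-learner with sample size $m$ has $\mathcal E(A)\le X$.*

*The implied constant is universal.*

The conclusion does not depend on the strength of the attacker. The test in part 1 sees only the value $f(w_S,z)$ and does not know $D$. Part 2 holds even if the test knows $D$ and all the other training examples.

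An information-theoretic analysis shows that $\mathbb EL_S(w_S)\le L_D^\star+\varepsilon$ and that $B(A,D)\le\varepsilon$. Up to a factor $2$ in $\varepsilon$, such an analysis exists exactly when some $\varepsilon$-learner has $\mathrm{adv}_D(A)\le\varepsilon$ for all $D$. Let $m_{\rm IT}(\varepsilon)$ be the least sample size at which every loss over $\mathcal W$ has such a learner.

**Corollary 1.** $\quad N(6\varepsilon)/(6\varepsilon)\ \le\ m_{\rm IT}(\varepsilon)\ \le\ \tilde O\big(N(\varepsilon/70)/\varepsilon\big).$

Part 2 of Theorem 1 rests on the next result, which uses neither convexity nor uniform convergence. Its hypothesis says that any model $u$ can be matched from a few examples that $u$ has labeled. We write $x_+=\max\{x,0\}$.

**Theorem 2.** *Let $\mathcal W$ be any set and $f:\mathcal W\times\mathcal Z\to[0,1]$ any function. Let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, let $M=2^J$ with $J\ge1$, and let $\eta\ge1/M$. Suppose there are labelings $y_u:\mathcal Z\to\mathcal Y$ for $u\in\mathcal W$, and maps $B_k:(\mathcal Z\times\mathcal Y)^k\to\mathcal W$, such that for all $D$, $u$ and $1\le k\le M$,*
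$$\mathbb E\Big(f\big(B_k((z_i,y_u(z_i))_{i\le k}),z\big)-f(u,z)\Big)_+\le\eta\Big(1+\frac Mk\Big),\tag{2}$$
*where $z,z_1,\dots,z_k$ are i.i.d. from $D$. Put $K=MJ^3\ln|\mathcal Y|$. Then for every $m\ge M+400K/\eta$ there is a $14\eta$-learner with sample size $m$ and exposure at most $450K$.*

The learner in the conclusion receives ordinary examples, without labels from any $u$.

## 3 Discussion

**Unit balls.** For the $\ell_p$ ball in its own norm, rescaled to diameter $1$, standard estimates give $\mathrm{fat}(\gamma)\asymp\min\{d,\gamma^{-\max(2,p)}\}$ for $1<p\le\infty$ and $\gamma\le1/4$ [23]. This yields the table below, in which logarithms and constants depending on $p$ are omitted. The sample complexities are classical; see [8].

| Geometry | Sample complexity | Least exposure | $m_{\rm IT}(\varepsilon)$ |
|---|---|---|---|
| $1<p\le2$ | $\varepsilon^{-2}$ | $\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ | $\min\{\varepsilon^{-3},\sqrt d/\varepsilon^2\}$ |
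| $2\le p<\infty$ | $\min\{\varepsilon^{-p},d^{1-2/p}/\varepsilon^2\}$ | $\min\{\varepsilon^{-p},d^{1-1/p}/\varepsilon\}$ | $\min\{\varepsilon^{-p-1},d^{1-1/p}/\varepsilon^2\}$ |
| $p=\infty$ | $d/\varepsilon^2$ | $d/\varepsilon$ | $d/\varepsilon^2$ |

No norm does better than the first row. By Bourgain and Szarek [24], the dual of any $d$-dimensional normed space contains at least $d/2$ vectors of norm at most $1$ with $\|\sum_ia_ig_i\|_*\ge c\|a\|_2$ for all $a$. By Hahn–Banach, any $k$ of them are $\Omega(1/\sqrt k)$-shattered by the ball. So for the unit ball of *every* norm,
$$m_{\rm IT}(\varepsilon)=\Omega\big(\min\{\varepsilon^{-3},\sqrt d/\varepsilon^2\}\big).$$

**A structural assumption under which information bounds succeed.** Livni [6] asks whether natural assumptions can circumvent his lower bound. Theorem 1 points to small *discrepancy*. If $g_1,\dots,g_k$ are $\gamma$-shattered, comparing $w_b$ with $w_{-b}$ gives
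$$2\gamma k\le\min_{b\in\{\pm1\}^k}\ \max_{w,w'\in\mathcal W}\ \sum_ib_i\,g_i(w-w').\tag{3}$$
Rademacher complexity averages over the signs, whereas (3) takes the best signs.

For example, keep the Euclidean norm, but let $\mathcal W=\{w:\|w\|_1\le1/2\}$. The right side of (3) is then $\min_b\|\sum_ib_ig_i\|_\infty$, which is $O(\sqrt{\log(k+1)})$ by Banaszczyk's bound for the Komlós problem [25]. Hence $N(\varepsilon)=O(\sqrt{\log(1/\varepsilon)}/\varepsilon)$, and
$$m_{\rm IT}(\varepsilon)=\tilde O(1/\varepsilon^2)\quad\text{in every dimension}.$$
This is the optimal sample complexity up to factors logarithmic in $1/\varepsilon$. Yet the example of [5], with $f(w,z)=\|z\odot w\|_2$, $z$ uniform on $\{0,1\}^d$ and $d\ge2^m$, shows that empirical risk minimizers can overfit on this domain.

**Comparison to realizable learning.** Call $D$ realizable if $L_D^\star=0$. The next proposition is proved in Section 6.

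**Proposition 1.** *For $\varepsilon<1/12$, the worst-case sample complexity of learning realizable distributions over $\mathcal W$ to accuracy $\varepsilon$ is at least $N(3\varepsilon)/2$ and at most $\tilde O(N(\varepsilon/10))$.*

The upper-bound side of this correspondence extends beyond SCO. Suppose a problem with $0$–$1$ loss, such as classification with any number of labels, has a realizable learner with expected error at most $v/(k+1)$ from $k\ge0$ examples, where $v\ge1$. Take $y_u(z)=f(u,z)$ and run that learner on the examples labeled $0$. If these have probability $p$, the left side of (2) is at most $p\,\mathbb E[v/(\mathrm{Bin}(k,p)+1)]\le v/(k+1)$. Theorem 2 then gives an agnostic $\varepsilon$-learner with exposure $\tilde O(v/\varepsilon)$.

**MI and CMI bounds.** In every geometry, part 1 of Theorem 1 and the bound of [4] give a distribution with
$$I(w_S;S)\ge\mathrm{CMI}\ge N(6\varepsilon)^2/(72m).$$
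Since the test uses only the loss value, the same holds for evaluated CMI. The learner of part 2 has CMI $\tilde O(N(\varepsilon/70))$, because given the supersample its output takes at most $(2|\mathcal Y|)^M$ values.

Mutual information itself is not determined by $N$. On the Euclidean ball $N(\varepsilon)$ stops growing at $d\approx\varepsilon^{-2}$, while mutual information keeps growing [6]. Our results also do not limit bounds that use the metric structure of the loss, such as Wasserstein or stability bounds.

Finally, the upper bound needs $m\gtrsim N/\varepsilon$. This is all that Corollary 1 requires, but it can exceed the sample complexity. We also make no claim of computational efficiency.

**Open Problem.** Can one learner attain both optimal sample complexity and optimal exposure, up to logarithms, in every geometry?

## 4 Technical overview

For the lower bound, $k$ shattered functionals embed $k$ coins, each with stakes $\gamma$. Accuracy $\varepsilon$ forces the learner to detect biases of order $\varepsilon/\gamma$. A Dirichlet prior converts this into exposure of order $k\gamma/\varepsilon$.

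For the upper bound, we give away $M\approx N(\varepsilon)$ examples, called *anchors*. Each labeling of the anchors defines a candidate model, and one of these candidates is good. Selecting among $e^{\tilde O(M)}$ candidates requires inverse temperature about $M/\varepsilon$, which would give exposure about $M/\varepsilon$.

Instead we choose the labels in blocks of doubling length. Block $j$ needs inverse temperature only about $2^j/\varepsilon$. Once the earlier blocks are fixed, the relevant candidates should differ in loss by about $\varepsilon M/2^j$ on an average example. Each block then contributes the product of these two numbers, about $M$, to the exposure.

Arbitrary labelings need not behave this way, and there is no uniform convergence to appeal to. We therefore penalize disagreement between a candidate and the candidates defined by its prefixes. The selected candidate has a small penalty, and the penalty bounds the sensitivity of the selection.

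Two lemmas carry this out. For the first, consider sequences $y=(y^0,\dots,y^J)$, where $y^j$ ranges over a set of size $q_j$. Given a cost $C(y)$ and $\lambda_0,\dots,\lambda_J>0$, put $V_J=C$ and define, for $j=J,\dots,0$,
$$V_{j-1}(y^{<j})=-\frac1{\lambda_j}\ln\Big(\frac1{q_j}\sum_{y^j}e^{-\lambda_jV_j(y^{\le j})}\Big).$$
Let $P_C$ be the law with conditional probabilities
$$P_C(y^j\mid y^{<j})=q_j^{-1}\exp\big(-\lambda_j[V_j(y^{\le j})-V_{j-1}(y^{<j})]\big).\tag{4}$$

**Lemma 1 (tree sampler).**

(a) *$\mathbb E_{P_C}C(y)\le\min_yC(y)+\sum_{j=0}^J(\ln q_j)/\lambda_j$.*

(b) *For any function $H$, let $H_j=\mathbb E_{P_{C+tH}}[H\mid y^{\le j}]$, with $H_{-1}$ the unconditional mean. Then*
$$\frac d{dt}\ln P_{C+tH}(y)=-\sum_{j=0}^J\lambda_j(H_j-H_{j-1}).$$

The second lemma supplies hypothesis (2) for convex losses.

**Lemma 2.** *Let $f$ be a convex loss as in Section 2 and let $\varepsilon<1/2$. Let $\mathcal Y=\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, and let $y_u(z)$ be $f(u,z)$ rounded up to $\mathcal Y$. There are maps $B_k$ for which the left side of (2) is at most*
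$$5\varepsilon+\frac{4\varepsilon N(\varepsilon)\ln(1/\varepsilon)\log_2^2(k+2)+4}{k}.$$

### 4.1 Proof of Lemma 1

The KL divergence of the conditional law (4) from the uniform law equals $\lambda_j(V_{j-1}-\mathbb E[V_j\mid y^{<j}])$. It is nonnegative, so $\mathbb E\,C\le V_{-1}$. Keeping one term of the sum that defines $V_{j-1}$ gives $V_{j-1}\le\min_{y^j}V_j+(\ln q_j)/\lambda_j$. Iterating proves (a).

For the cost $C+tH$, the derivative of $V_{j-1}$ in $t$ is the average, under (4), of the derivative of $V_j$. Backward induction gives $\frac d{dt}V_j=H_j$. Summing the logarithms of (4) and differentiating proves (b). ∎

### 4.2 Proof of Lemma 2

We use the disambiguation bound of Alon, Hanneke, Holzman and Moran [26], and include its short proof. A class $\mathcal C\subseteq\{0,1,*\}^r$ *shatters* a set of coordinates if it realizes every $0$–$1$ pattern on that set.

**Claim.** *Suppose $\mathcal C$ shatters no set of size greater than $v$. Then there is $\bar{\mathcal C}\subseteq\{0,1\}^r$ with $\log_2|\bar{\mathcal C}|\le v\log_2^2(r+1)$ such that each $c\in\mathcal C$ agrees with some $\bar c\in\bar{\mathcal C}$ wherever $c\ne*$.*

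*Proof.* For a subclass $\mathcal G$, let $s(\mathcal G)$ count its shattered sets, and let $\mathcal G_{i,b}=\{c\in\mathcal G:c(i)=b\}$. A set shattered by $\mathcal G_{i,0}$ or $\mathcal G_{i,1}$ omits $i$. If both shatter it, then $\mathcal G$ also shatters its union with $\{i\}$. Hence $s(\mathcal G)\ge s(\mathcal G_{i,0})+s(\mathcal G_{i,1})$.

Given $c$, start with $\mathcal G=\mathcal C$ and scan $i=1,\dots,r$. Let $b$ maximize $s(\mathcal G_{i,b})$, breaking ties toward $0$. If $c(i)=1-b$, record a correction, set $\bar c(i)=1-b$ and replace $\mathcal G$ by $\mathcal G_{i,1-b}$. Otherwise set $\bar c(i)=b$.

Each correction at least halves $s(\mathcal G)$, which starts at most at $(r+1)^v$ and stays positive. So there are at most $v\log_2(r+1)$ corrections. Their positions determine $\bar c$, which gives the count. ∎

**The maps $B_k$.** For each finite set $T$ of labeled examples, fix $a(T)\in\mathcal W$ satisfying $f(a(T),z)\le y$ for all $(z,y)\in T$. If no such point exists, choose $a(T)$ arbitrarily. Let $B_k$ be the average of $a(T)$ over all $2^k$ subsamples of its input.

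**Leave-one-out analysis.** Fix $r=k+1$ examples with labels $y_i=y_u(z_i)$. Every subsample is feasible, as $u$ shows. Let $T\subseteq[r]$ be uniformly random, identified with its subsample. The output of $B_k$ when example $i$ is omitted is
$$v_i=\mathbb E[a(T)\mid i\notin T].$$

Choose a subgradient $g_i$ of $f(\cdot,z_i)$ at $v_i$ with $\|g_i\|_*\le1$. One exists because the loss extends to a convex $1$-Lipschitz function on $\mathbb R^d$. Define the affine functions
$$h_i(w)=f(v_i,z_i)+g_i(w-v_i)-y_i\ \le\ f(w,z_i)-y_i.$$
They do not depend on $T$. Moreover $h_i\le1$ on $\mathcal W$, and $h_i(a(T))\le0$ whenever $i\in T$. By Jensen's inequality,
$$(f(v_i,z_i)-y_i)_+=h_i(v_i)_+\le2\,\mathbb E_T\,h_i(a(T))_+.\tag{5}$$

Fix $t\in[2\varepsilon,1]$. For $w\in\mathcal W$, let $c_w(i)$ be $0$ if $h_i(w)\le0$, be $1$ if $h_i(w)\ge t$, and be $*$ otherwise. A set shattered by this class gives $(t/2)$-shattered functionals. So the Claim applies with $v=\mathrm{fat}(t/2)\le2\varepsilon N(\varepsilon)/t$.

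Let $Z_t=\#\{i:h_i(a(T))\ge t\}$. The completion of $c_{a(T)}$ vanishes on $T$ and has at least $Z_t$ ones. A fixed vector with at least $x$ ones vanishes on $T$ with probability at most $2^{-x}$. Therefore
$$\mathbb EZ_t\le\sum_{x\ge1}\min\{1,|\bar{\mathcal C}|2^{-x}\}\le\log_2|\bar{\mathcal C}|+2\le\frac{2\varepsilon N(\varepsilon)}t\log_2^2(r+1)+2.$$
Since $\sum_ih_i(a(T))_+\le2\varepsilon r+\int_{2\varepsilon}^1Z_t\,dt$, inequality (5) gives
$$\frac1r\sum_{i=1}^r(f(v_i,z_i)-y_i)_+\le4\varepsilon+\frac{4\varepsilon N(\varepsilon)\ln(1/\varepsilon)\log_2^2(r+1)+4}r.$$
Replacing $y_i$ by $f(u,z_i)$ adds at most $\varepsilon$. Taking expectations over i.i.d. examples and using exchangeability proves the lemma. ∎

## 5 Proof of Theorem 2

**The algorithm.** The anchors are $z_1,\dots,z_M$. Let $S'$ consist of the other $n=m-M\ge400K/\eta$ examples. Split a labeling $y\in\mathcal Y^M$ into blocks $y^0,\dots,y^J$, so that $y^{\le j}$ consists of the first $2^j$ labels. Define
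$$w_j(y)=B_{2^j}\big((z_i,y_i)_{i\le2^j}\big),$$
which depends on $y$ only through $y^{\le j}$. With $\alpha_j=2^{j-J}/J$, define a penalty and a penalized loss:
$$R_y(z)=\sum_{j=0}^{J-1}\alpha_j\,\big|f(w_J(y),z)-f(w_j(y),z)\big|,\qquad F_y(z)=f(w_J(y),z)+R_y(z).$$
Note that $0\le F_y\le2$. Set
$$C(y)=\frac1n\sum_{i>M}F_y(z_i),\qquad\lambda_j=\frac{2^j(J+1)\ln|\mathcal Y|}\eta.$$
The algorithm draws $\hat y\sim P_C$ and outputs $w_S=w_J(\hat y)$.

We will use the following consequences of $J+1\le2J$ and $\eta M\ge1$:
$$J^2\lambda_J\le2K/\eta\le n/200,\qquad\lambda_0=\lambda_J/M\le\eta\lambda_J\le2K.\tag{6}$$

**Step 1: some labeling has small cost.** Fix $D$ and choose $u$ with $L_D(u)\le L_D^\star+\eta$. Let $y^\star=(y_u(z_i))_{i\le M}$, and for a fresh $z$ put
$$\xi_j=f(w_j(y^\star),z)-f(u,z).$$
By (2), $\mathbb E(\xi_j)_+\le2\eta\,2^{J-j}$. By the choice of $u$, $\mathbb E\xi_j\ge-\eta$. Since $|\xi|=2\xi_+-\xi$, we get $\mathbb E|\xi_j|\le5\eta\,2^{J-j}$.

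For $j<J$ it follows that $\mathbb E|\xi_J-\xi_j|\le8\eta\,2^{J-j}$, so $\mathbb ER_{y^\star}(z)\le8\eta$. Also $\mathbb Ef(w_J(y^\star),z)\le L_D^\star+3\eta$. As $S'$ is independent of the anchors, $\mathbb E\,C(y^\star)\le L_D^\star+11\eta$.

We have $q_j\le|\mathcal Y|^{2^j}$, so the error term in Lemma 1(a) is at most $\eta$. Writing $\Pi=\mathbb E\big[\frac1n\sum_{i>M}R_{\hat y}(z_i)\big]$, we obtain
$$\mathbb EL_{S'}(w_S)+\Pi\le L_D^\star+12\eta.\tag{7}$$

**Step 2: the penalty controls the sensitivity.** Fix the sample and an index $i>M$. For $t\in[0,1]$, let $P_i^t$ be the sampler obtained by multiplying the term $F_y(z_i)/n$ of $C$ by $t$. Then $P_i^1=P_C$, and $P_i^0$ does not depend on $z_i$.

Write $\mathbb E^t$ for expectation under $P_i^t$, and put $G_j=\mathbb E^t[F_y(z_i)\mid y^{\le j}]\in[0,2]$. Lemma 1(b) gives
$$\Big|\frac d{dt}\ln P_i^t(y)\Big|\le\frac1n\sum_{j=0}^J\lambda_j|G_j-G_{j-1}|.\tag{8}$$
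The right side is at most $4\lambda_J/n<\ln2$, so $P_i^t\le2P_i^1$ pointwise.

Let $j\ge1$. The quantity $f(w_{j-1}(y),z_i)$ is determined by $y^{\le j-1}$. Subtracting it from both $G_j$ and $G_{j-1}$ and applying Jensen's inequality gives
$$\mathbb E^t|G_j-G_{j-1}|\le2\,\mathbb E^t\big|F_y(z_i)-f(w_{j-1}(y),z_i)\big|.$$
By the definition of the penalty, the absolute value on the right is at most $(1+1/\alpha_{j-1})R_y(z_i)\le2R_y(z_i)/\alpha_{j-1}$. Changing measure from $P_i^t$ to $P_i^1$, and using $\lambda_j/\alpha_{j-1}=2J\lambda_J$, we get
$$\lambda_j\,\mathbb E^t|G_j-G_{j-1}|\le16J\lambda_J\,\mathbb E^1R_y(z_i).$$
The term $j=0$ in (8) satisfies $\lambda_0|G_0-G_{-1}|\le2\lambda_0$. Hence
$$\mathrm{TV}(P_i^0,P_i^1)\le\frac12\int_0^1\mathbb E^t\Big|\frac d{dt}\ln P_i^t\Big|\,dt\le\frac{\lambda_0+8J^2\lambda_J\,\mathbb E^1R_y(z_i)}n.$$

Put $\tau=\frac1n\sum_{i>M}\mathbb E\,\mathrm{TV}(P_i^0,P_i^1)$. Averaging over $i$ and the sample, and using (6),
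$$n\tau\le2K+\frac{16K}\eta\,\Pi.\tag{9}$$

**Step 3: the sensitivity controls the penalty.** Let $w^{(i)}$ be the output when $\hat y$ is drawn from $P_i^0$. It is independent of both $z_i$ and a fresh $z$. So for every test $\phi$ with values in $[0,1]$, we have $\mathbb E\phi(w^{(i)},z_i)=\mathbb E\phi(w^{(i)},z)$. Replacing $w^{(i)}$ by $w_S$ on each side gives
$$\big|\mathbb E\phi(w_S,z)-\mathbb E\phi(w_S,z_i)\big|\le2\,\mathbb E\,\mathrm{TV}(P_i^0,P_i^1).\tag{10}$$
This remains true if $\phi$ also depends on the examples other than $z_i$.

Taking $\phi=f$ and averaging over $i$ gives $\mathbb EL_D(w_S)\le\mathbb EL_{S'}(w_S)+2\tau$. With (7),
$$\big(\mathbb EL_D(w_S)-L_D^\star\big)+\Pi\le12\eta+2\tau.\tag{11}$$
Both terms on the left are nonnegative, so $\Pi\le12\eta+2\tau$. Substituting in (9),
$$n\tau\le194K+\frac{32K}\eta\,\tau\le194K+0.08\,n\tau.$$
Thus $n\tau\le220K$, and in particular $\tau\le\eta$.

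By (11), the excess risk is at most $14\eta$. For the exposure, each anchor contributes at most $1$, and (10) bounds the contribution of the other examples:
$$m\cdot\mathrm{adv}_D(A)\le M+2n\tau\le450K.\qquad∎$$

## 6 Proof of Theorem 1

**Upper bound.** Put $\varepsilon'=\varepsilon/70$, $N=N(\varepsilon')$ and $\eta=5\varepsilon'$. Let $M\ge2$ be the least power of two with
$$\eta M\ge4\varepsilon'N\ln(1/\varepsilon')\log_2^2(M+2)+4.$$
Then $\eta\ge1/M$, and Lemma 2 at scale $\varepsilon'$ gives (2). Because $N\ge1/(2\varepsilon')$, we have $M=O(N\log^3N)$, and both $J$ and $\ln|\mathcal Y|$ are $O(\log N)$. So $K=O(N\log^7N)$. Since $14\eta=\varepsilon$, Theorem 2 proves part 2 with $X=6000K$.

**Lower bound.** Choose $\gamma\ge6\varepsilon$ and $k=\mathrm{fat}(\gamma)$ with $k\gamma/(6\varepsilon)=N(6\varepsilon)$. Let $g_i$, $s_i$ and $w_b$ witness the shattering, and put $x_i(w)=g_i(w)-s_i$.

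The image $x(\mathcal W)$ contains the cube $[-\gamma,\gamma]^k$. Indeed, for $c\in\mathbb R^k$ and $b=\mathrm{sign}(c)$ we have $\langle c,x(w_b)\rangle\ge\gamma\|c\|_1$. So no hyperplane strictly separates a point of the cube from this compact convex set.

Let $\mathcal Z=[k]\times\{\pm1\}$ and
$$f(w,(i,b))=\big(\gamma-b\,x_i(w)\big)_+.\tag{12}$$
Each of these functions is convex, is $1$-Lipschitz and vanishes somewhere on $\mathcal W$, so it takes values in $[0,1]$. Let $\psi(w,(i,b))$ be $b\,x_i(w)/\gamma$ clipped to $[-1,1]$. Then
$$\min\{f,2\gamma\}=\gamma(1-\psi),\qquad\sum_{z\in\mathcal Z}\psi(w,z)=0.\tag{13}$$
Write $\psi_D$ and $\psi_S$ for the population and empirical means of $\psi(w_S,\cdot)$.

Draw $D$ from the Dirichlet distribution on $\mathcal Z$ with all $2k$ parameters equal to $a=(\gamma/(6\varepsilon))^2\ge1$. Expectations below include this draw.

*Accuracy forces correlation.* Let $\beta(D)=\sum_i|D(i,1)-D(i,-1)|$. Choosing the best vertex of the cube shows that $L_D^\star\le\gamma(1-\beta(D))$. By (13), $L_D(w_S)\ge\gamma(1-\psi_D)$. So an $\varepsilon$-learner satisfies
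$$\mathbb E\psi_D\ge\mathbb E\beta(D)-\varepsilon/\gamma.$$

Under the Dirichlet law, the relative weights within each pair $\{(i,1),(i,-1)\}$ are independent of the pair's total mass. Hence $\mathbb E\beta(D)=\mathbb E|\theta|$, where $(1+\theta)/2\sim\mathrm{Beta}(a,a)$. The moments of $\theta$ are
$$\mathbb E\theta^2=\frac1{2a+1},\qquad\mathbb E\theta^4=\frac3{(2a+1)(2a+3)}.$$
By Hölder's inequality,
$$\mathbb E|\theta|\ge\frac{(\mathbb E\theta^2)^{3/2}}{(\mathbb E\theta^4)^{1/2}}\ge\frac1{\sqrt{6a+3}}\ge\frac1{3\sqrt a}=\frac{2\varepsilon}\gamma.$$
Thus $\mathbb E\psi_D\ge\varepsilon/\gamma$.

*Correlation forces exposure.* If $z$ appears $n_z$ times in $S$, then
$$\mathbb E[D(z)\mid S]=\frac{a+n_z}{2ka+m}.$$
Given $S$, the output is independent of $D$. With the second identity in (13), this gives $\mathbb E\psi_D=\frac m{2ka+m}\mathbb E\psi_S$, that is,
$$m\,\mathbb E[\psi_S-\psi_D]=2ka\,\mathbb E\psi_D.$$
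Now use the test $\phi=\min\{f,2\gamma\}/(2\gamma)=(1-\psi)/2$. Averaged over $D$, its advantage multiplied by $m$ equals
$$ka\,\mathbb E\psi_D\ge\frac{ka\varepsilon}\gamma=\frac{k\gamma}{36\varepsilon}=\frac{N(6\varepsilon)}6.$$
Some $D$ attains at least the average, which proves part 1. ∎

**Proof of Proposition 1.** If $L_D(u)=0$, all labels $y_u(z_i)$ are zero almost surely, so the learner can run $B_k$ itself. Lemma 2 at scale $\varepsilon/10$ then gives risk at most $\varepsilon$ with $k=\tilde O(N(\varepsilon/10))$.

For the lower bound, choose $\gamma\ge3\varepsilon$ and $k=\mathrm{fat}(\gamma)$ attaining $N(3\varepsilon)$. Use the loss (12), together with one more example whose loss is identically zero. Draw $b\in\{\pm1\}^k$ uniformly and put $p=3\varepsilon/\gamma$. Give mass $p/k$ to each $(i,b_i)$, and the remaining mass to the zero example. This distribution is realized by $w_b$.

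If $m\le k/(2p)=N(3\varepsilon)/2$, each index is unseen with probability at least $1/2$. The sign of an unseen index is uniform given the sample, so its expected loss is at least $\gamma$. The expected risk is therefore at least $p\gamma/2>\varepsilon$. ∎

## References

[1] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[2] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[3] Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. IEEE JSAIT, 2020.

[4] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[5] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.

[6] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023.

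[7] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization and memorization. arXiv:2402.09327.

[8] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni and D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.

[9] A. Levi and Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.

[10] H. Yueksel. An accuracy-information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

[11] I. Alabdulmohsin. Algorithmic stability and uniform generalization. NeurIPS, 2015.

[12] S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: analyzing the connection to overfitting. CSF, 2018.

[13] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

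[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] N. Alon, R. Bassily and S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.

[16] Y. Dagan and V. Feldman. PAC learning with stable and private predictions. COLT, 2020.

[17] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. COLT, 2022.

[18] A. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. JMLR, 2020.

[19] L. Breiman. Bagging predictors. Machine Learning, 1996.

[20] J. Soloff, R. F. Barber and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

[21] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[22] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.

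[23] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. Annals of Probability, 2004.

[24] J. Bourgain and S. Szarek. The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization. Israel Journal of Mathematics, 1988.

[25] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. Random Structures & Algorithms, 1998.

[26] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
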